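\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\bf A Short Convergence Proof for Fully Asynchronous Push-Sum With Growing Intercommunication Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Olshevsky, Paschalidis and Spiridonoff that robust asynchronous push-sum reaches the average when the gaps between successful transmissions grow logarithmically. The proof follows a single nondecreasing number, uses no matrices, and allows gaps three times as long as the original theorem does.
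\end{abstract}

\section{Introduction}

Suppose each node of a directed network holds a number, and all nodes wish to learn the average by talking only to their neighbors. Push-sum \cite{kempe} solves this problem by circulating a value $x$ and a weight $y$ under the same linear rule and taking $x/y$ as the estimate. Hadjicostis et al.\ \cite{hadjicostis} make it robust to packet losses by transmitting running sums, and model the undelivered mass by a buffer on each link. Bof et al.\ \cite{bof} treat an asynchronous version in which one node is active at a time. Olshevsky, Paschalidis and Spiridonoff \cite{ops} let any set of nodes be active, and prove convergence even if the time between deliveries on a link grows logarithmically. Their theorem is the subject of this paper.

A recurring difficulty is that the weight of a buffer can be zero, and that of a node very small. Su \cite{su} changes the algorithm so that buffers are never empty, and assumes bounded intervals. For ordinary push-sum, the error bound of \cite{rezaienia} allows unbounded intervals, but has the weight of the node in its denominator. Later analyses of running sums cover bounded delays and losses \cite{sop} or stationary ergodic communication \cite{szemeredi}; we know of no other proof of the theorem of \cite{ops}. The original proof assigns a ratio to each nonempty buffer and builds the matrices that update all the ratios. It then bounds the node weights, the nonzero buffer weights and the positive matrix entries from below, solves two coupled inequalities for ranges of ratios, and finally identifies the limit.

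Our contribution is a proof that needs none of these steps. We follow the largest $c$ for which $x-cy$ is nonnegative at every node and buffer. The total of $x-cy$ is $n$ times the gap between $c$ and the average. Once a fraction of this total has reached every node and the buffers have been emptied, $c$ has closed the same fraction of the gap. An empty buffer satisfies $0\geq 0$ and requires no separate treatment, and the only estimate we use on the weights is $0<y_i\leq n$.

The ingredients have precedents. The closest argument is due to Gerencs\'er and Hendrickx \cite[proof of Theorem 3, Claim 1]{hendrickx}, for randomized push-sum that loses mass and has no buffers. They shift the smallest ratio to zero, follow the mass of the heaviest node, and bound the weights from above, which contracts the range of the ratios. We use the same shift, but follow all of the conserved mass and so compare directly with the average. This is a form of Doeblin's minorization argument for Markov chains, with the gap in the role of the separation distance \cite{aldous}. Monotonicity of the extreme ratios under bounded delays is used in \cite{prakash} to design a stopping rule. Our Lemma \ref{lem:spread} is the usual reachability estimate; it corresponds to \cite[Lemma 7]{ops} and is proved here in full.

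Section \ref{sec:formulation} fixes the notation and the communication model. Section \ref{sec:raps} recalls the algorithm and gives the theorem and its proof. Section \ref{sec:conclusion} concludes.

\section{Problem Formulation}\label{sec:formulation}

\subsection{Notations and Definitions}
Let $\mathcal{G}=(\mathcal{N},\mathcal{E})$ be a strongly connected directed graph without self-loops, where $\mathcal{N}=\{1,\ldots,n\}$ and $n\geq 2$. The link $(i,j)$ leads from $i$ to $j$. The out-degree $d_i^+$ of node $i$ satisfies $d_i^++1\leq n$.

Bold letters denote vectors with one entry $w_i$ for each node and one entry $w_{ij}$ for each link. We call these entries the \textit{masses} of node $i$ and of the \textit{buffer} $(i,j)$; they may be negative. The \textit{total} of $\mathbf{w}$ is the sum of all its entries, and $\mathbf{w}\geq 0$ means that every entry is nonnegative. A superscript $k$ denotes the value at time $k$, and iteration $k$ leads from time $k$ to time $k+1$.

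\subsection{Problem Formulation}
Node $i$ starts with a real number $x_i^0$ and wants to compute $\bar{x}=\frac1n\sum_{j=1}^n x_j^0$. In iteration $k$ an arbitrary set of nodes is awake and broadcasts. We write $\mathcal{E}^k\subseteq\mathcal{E}$ for the set of links that deliver their message, so $(i,j)\in\mathcal{E}^k$ implies that $i$ is awake. We fix any schedule of wake-ups and deliveries with the following property.

\begin{assumption}\label{as:blocks}
There are integers $0=\mu_0<\mu_1<\cdots$ such that $\bigcup_{k=\mu_{m-1}}^{\mu_m-1}\mathcal{E}^k=\mathcal{E}$ for every $m\geq1$.
\end{assumption}

The iterations $\mu_{m-1},\ldots,\mu_m-1$ form the $m$th \textit{block}, of length $b_m=\mu_m-\mu_{m-1}$. As in \cite{ops}, growth is measured over groups of $n$ blocks:
\[
\lambda_l=\mu_{ln}-\mu_{(l-1)n},\qquad l\geq 1.
\]

\section{Robust Asynchronous Push-Sum}\label{sec:raps}

Algorithm \ref{alg:raps} is the algorithm of \cite{ops}, written with in-place updates. The counter $\sigma_i$ records what node $i$ has sent along each outgoing link, and $\rho_{ji}$ records what node $j$ has received from $i$. The estimate of node $i$ is $z_i^k=x_i^k/y_i^k$.

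\begin{algorithm}[ht]
\caption{Robust Asynchronous Push-Sum \cite{ops}}\label{alg:raps}
\begin{algorithmic}[1]
\STATE Start from $x_i=x_i^0$ and $y_i=1$, with all counters equal to zero.
\FOR{$k=0,1,\ldots$, and for both $\theta=x$ and $\theta=y$,}
\STATE at every awake node $i$: \ $\theta_i\leftarrow\theta_i/(d_i^++1)$, \ then $\sigma_i^\theta\leftarrow\sigma_i^\theta+\theta_i$;
\STATE for every $(i,j)\in\mathcal{E}^k$: \ $\theta_j\leftarrow\theta_j+\sigma_i^\theta-\rho_{ji}^\theta$, \ then $\rho_{ji}^\theta\leftarrow\sigma_i^\theta$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let Assumption \ref{as:blocks} hold, and suppose that for some $K\geq 1$ and $T\geq 0$,
\begin{equation}\label{eq:growth}
\lambda_l\leq\frac{\ln(l+T)}{2\ln n}\qquad\text{for all } l\geq K.
\end{equation}
Then under Algorithm \ref{alg:raps}, $\lim_{k\to\infty}z_i^k=\bar{x}$ for every node $i$.
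\end{theorem}

Theorem 1 of \cite{ops} is this statement with $6\ln n$ in place of $2\ln n$, and is therefore a special case.

We first describe how mass moves. Give the buffer $(i,j)$ the masses $x_{ij}=\sigma_i^x-\rho_{ji}^x$ and $y_{ij}=\sigma_i^y-\rho_{ji}^y$, which are initially zero. Lines 3 and 4 then act on each of $\mathbf{x}$ and $\mathbf{y}$ by two successive moves.
\begin{itemize}
\item \textit{Split.} Every awake node $i$ cuts its mass into $d_i^++1$ equal shares, keeps one, and adds one to each outgoing buffer.
\item \textit{Deliver.} Every buffer $(i,j)\in\mathcal{E}^k$ is emptied into node $j$.
\end{itemize}
Call any sequence $\mathbf{w}^k$ that evolves by these moves, from some starting time on, a \textit{flow}. The moves are linear, preserve the total, and preserve nonnegativity. Since $d_i^++1\leq n$, a flow with $\mathbf{w}^k\geq0$ also satisfies
\begin{equation}\label{eq:share}
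w_j^{k+1}\geq w_i^k/n\qquad\text{if } j=i \text{ or } (i,j)\in\mathcal{E}^k.
\end{equation}
In particular, $\mathbf{y}$ is a nonnegative flow of total $n$, and $0<y_i^k\leq n$ at every node.

For each real $c$, the flow $\mathbf{x}-c\mathbf{y}$ has total $n(\bar{x}-c)$. We call $c$ a \textit{floor at time $k$} if
\[
\mathbf{x}^k-c\,\mathbf{y}^k\geq 0.
\]
Such a $c$ remains a floor at all later times, and it satisfies $c\leq\bar{x}$ and $c\leq z_i^k$ for every $i$.

The proof of the theorem rests on two lemmas. The first says that nonnegative mass spreads to all nodes, and the second that this raises the floor.

\begin{lemma}\label{lem:spread}
If a flow $\mathbf{w}$ has total $S$ and $\mathbf{w}^{\mu_m}\geq0$, then $w_j^k\geq n^{-(k-\mu_m)}S$ for every node $j$ and every $k\geq\mu_{m+n}$.
\end{lemma}

\begin{proof}
By linearity we may assume that $\mathbf{w}^{\mu_m}$ is a unit mass at a single node or buffer. Say that node $j$ is \textit{reached} at time $k\geq\mu_m$ if $w_j^k\geq n^{-(k-\mu_m)}$. By \eqref{eq:share}, a reached node stays reached, and a node that gets a delivery from a reached node becomes reached.

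Some node is reached by time $\mu_{m+1}$, because the unit mass either starts at a node or waits in its buffer until it is delivered whole. While some node is unreached, strong connectivity gives a link from a reached node to an unreached one, and this link delivers in the next block. Hence all $n$ nodes are reached by time $\mu_{m+n}$.
\end{proof}

\begin{lemma}\label{lem:raise}
Let $l\geq1$ and $\delta_l=n^{-(\lambda_l+\lambda_{l+1})}$. If $c$ is a floor at time $\mu_{(l-1)n}$, then $c'=c+\delta_l(\bar{x}-c)$ is a floor at time $\mu_{(l+1)n}$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:spread} to $\mathbf{x}-c\mathbf{y}$ with $m=(l-1)n$. For every node $j$ and $\mu_{ln}\leq k\leq\mu_{(l+1)n}$,
\[
x_j^k-c\,y_j^k\;\geq\;\delta_l\,(\bar{x}-c)\,n\;\geq\;\delta_l\,(\bar{x}-c)\,y_j^k .
\]
So the flow $\mathbf{x}-c'\mathbf{y}$ is nonnegative at every node throughout this period. The period contains a block, so every buffer is emptied during it. From then until the end of the period, the buffer receives only shares of these nonnegative node masses. Hence at time $\mu_{(l+1)n}$ the flow $\mathbf{x}-c'\mathbf{y}$ is nonnegative at the buffers too.
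\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The floors at time $\mu_{ln}$ form a closed set that contains $\min_i x_i^0$ and is bounded above by $\bar{x}$. Let $c_l$ be the largest one. The sequence $c_l$ is nondecreasing, so it has a limit $L\leq\bar{x}$. Lemma \ref{lem:raise} gives $c_{l+1}-c_{l-1}\geq\delta_l(\bar{x}-L)$, and summing over $l$,
\[
\sum_{l=1}^{\infty}\delta_l\,(\bar{x}-L)\leq 2(L-c_0)<\infty .
\]
By \eqref{eq:growth}, $\delta_l\geq 1/(l+1+T)$ for $l\geq K$. Thus $\sum_l\delta_l=\infty$, which forces $L=\bar{x}$. Since $z_i^k\geq c_l$ for all $k\geq\mu_{ln}$, we obtain $\liminf_k z_i^k\geq\bar{x}$. Negating the initial values $x_j^0$ negates both $z_i^k$ and $\bar{x}$, so also $\limsup_k z_i^k\leq\bar{x}$.
\end{proof}

We used \eqref{eq:growth} only to get $\sum_l n^{-(\lambda_l+\lambda_{l+1})}=\infty$, so the theorem holds under this weaker condition as well.

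Some restriction on growth is necessary, as is noted in \cite{ops} for ordinary consensus. Take $n=2$ and $x_1^0\neq x_2^0$, keep both nodes awake, and let the two links deliver only in the last iteration of each block. At the end of block $m$ both weights equal $1$, and the block has multiplied $|z_1-z_2|$ by $1-2^{1-b_m}$. For $b_m=1+\lceil 2\log_2(m+1)\rceil$, the product of these factors is at least $\prod_{m\geq1}\bigl(1-(m+1)^{-2}\bigr)=1/2$. Consensus therefore fails, although $\lambda_l=O(\ln l)$.

\section{Conclusion}\label{sec:conclusion}

We proved the convergence theorem of \cite{ops}, under a weaker growth condition, by showing that the largest $c$ with $\mathbf{x}\geq c\,\mathbf{y}$ rises to the average. The argument uses three facts about the algorithm: mass is conserved, nonnegative mass spreads to every node, and every buffer is emptied in every block.

The two-node example shows that the constant $2$ in \eqref{eq:growth} cannot be made arbitrarily small. We have not determined its best value.

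\end{document}
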